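# The Null Tail of the Radon-Kolmogorov-Smirnov Test Counts Halving Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

The null distribution of the classical Kolmogorov-Smirnov statistic is the same for all continuous data distributions. We ask what its multivariate version, the degree zero Radon-Kolmogorov-Smirnov (RKS) statistic, retains of the data distribution $P$. For every $P$ on $\mathbb R^d$ that vanishes on hyperplanes, we prove that the limiting null probability of exceeding $u\ge1$ equals $e^{-2u^2}$ times the expected number of halving hyperplanes among $4u^2$ points drawn from $P$, up to factors depending only on $d$. The estimate also holds in finite samples. It follows that finding the optimal distribution-free tail bound is equivalent to the probabilistic halving problem of combinatorial geometry. We improve Talagrand's bound $u^{2d-1}e^{-2u^2}$ for halfspaces by a power of $u$ in every dimension $d\ge2$, reaching $u^{7/3}e^{-2u^2}$ in the plane. The order $u^{2d-2}e^{-2u^2}$, familiar from multivariate distribution functions, is correct for all log-concave $P$ but fails in general.

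## 1 Introduction

This paper concerns the calibration of a multivariate two-sample test. Let $P_m$ and $Q_n$ be the empirical distributions of independent samples from $P$ and $Q$ on $\mathbb R^d$. Paik, Celentano, Green and Tibshirani (2023) test $H_0:P=Q$ with the *Radon-Kolmogorov-Smirnov* (RKS) statistic $T_{d,k}$, an integral probability metric over functions of bounded Radon total variation of degree $k$. At degree zero, their representer theorem gives
$$
T=T_{d,0}=\sup_H\,|P_m(H)-Q_n(H)|,
$$
where $H$ ranges over closed halfspaces. (Taking complements removes their restriction to nonnegative offsets.) The natural normalization is $\sqrt\kappa\,T$, with $\kappa=mn/(m+n)$.

When $d=1$, this is the Kolmogorov-Smirnov statistic, whose null law is pivotal. Paik et al. remark that in all other cases the limiting null law seems to depend on $P$, and they calibrate by permutation. For $k\ge1$, rescaling the data already changes the law. For $k=0$ the statistic is affine invariant, and the dependence is harder to see. *Which feature of $P$ determines the null tail, and how large can its effect be?*

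The answer is a classical quantity from discrete geometry. A *halving hyperplane* of a finite set passes through $d$ of its points and splits the rest equally. If $h_P(s)$ is the expected number of these among $s$ draws from $P$, we show that
$$
\mathbb P_{H_0}\big(\sqrt\kappa\,T>u\big)\asymp h_P(4u^2)\,e^{-2u^2}\tag{1}
$$
once $\kappa$ is at least a constant times $u^6$. No constant here depends on $P$.

The following heuristic explains (1). An excursion to height $u$ typically occurs at a halfspace of mass $1/2+O(1/u)$, and halfspaces differing by mass $O(1/u^2)$ make such excursions together. A sample of about $u^2$ points has the same two scales: it estimates masses to within $1/u$, and it tells halfspaces apart once they differ by mass $1/u^2$.

**Summary of contributions.**

- We prove (1), and an upper bound of the same form for all sample sizes (Theorem 1).
- We identify the optimal distribution-free tail with the largest expected number of halving hyperplanes (Theorem 2). This tail is $u^{2d-2+o(1)}e^{-2u^2}$ if and only if every set of $s$ points in general position has at most $s^{d-1+o(1)}$ halving hyperplanes.
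- We obtain a distribution-free bound that improves on the general bound for Vapnik-Chervonenkis (VC) classes by a power of $u$ (Theorem 2).
- We show that the limiting null tail is pivotal up to constants over log-concave distributions, and is not so over all densities (Theorem 3).

**Related work.** Inference with the halfspace distance was developed by Beran and Millar (1986), who used the bootstrap. For the limiting process indexed by orthants, Adler and Brown (1986) proved a distribution-free upper bound of order $u^{2d-2}e^{-2u^2}$, and a lower bound whose constant depends on $P$. Adler and Samorodnitsky (1987) treated other index classes, including half-planes for a uniform distribution.

The closest result is that of Talagrand (1994). His one-sample inequality for classes of sets gives $Cu^{2d-1}e^{-2u^2}$ for halfspaces, the smallest distribution-free power known to us. He also showed that the power improves when few sets have mass near $1/2$, and our upper bound builds on that principle. Burr and Fabrizio (2016) and Kontorovich and Larsen (2026) give other deviation bounds for halfspaces. We know of no earlier two-sided estimate that is uniform in $P$, and of no earlier link between these tails and halving hyperplanes.

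Counting halving hyperplanes is the central case of the $k$-set problem. Erdős et al. (1973) conjectured that $s$ planar points have at most $s^{1+o(1)}$ halving lines. Dey (1998) proved $O(s^{4/3})$, and a recent preprint obtains a small power saving (OpenAI, 2026). Tóth (2001) constructed sets in $\mathbb R^d$, $d\ge2$, with $s^{d-1}e^{c\sqrt{\log s}}$ halving hyperplanes. Bárány and Steiger (1994) introduced the probabilistic version, and Leroux and Rademacher (2022) proved $h_P(s)=O(s^{5/4})$ in the plane. Our proofs borrow several techniques from this literature, credited where they appear.

## 2 The null tail

We work under $P=Q$ throughout. We allow $n=\infty$, meaning $Q_n=P$ and $\kappa=m$, so the results include the one-sample statistic. The letters $c,C$ denote positive constants depending only on $d$, and $\asymp$ denotes equality up to such constants.

### 2.1 Halving hyperplanes

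Call $P$ *diffuse* if every affine hyperplane has $P$-measure zero. Samples from such a $P$ are almost surely in general position. No density or moments are required.

To deal with parity, for real $s\ge1$ put $j=\lceil s/2\rceil$ and consider $2j+d$ points in general position. A hyperplane through $d$ of them is halving if it has $j$ points on each side. Let $h_P(s)$ be the expected number of halving hyperplanes when the points are drawn independently from $P$. Let $h_d^{\max}(s)$ be the maximum over all configurations.

### 2.2 The null tail is a halving count

Our main result is proved in Appendices A–C.

**Theorem 1.** *Let $P$ be diffuse on $\mathbb R^d$, and let $u\ge1$.*

*(i) For all $m,n$,*
$$
\mathbb P\big(\sqrt\kappa\,T>u\big)\le C\,h_P(u^2)\,e^{-2u^2}.
$$

*(ii) If $\kappa\ge Cu^6$, then*
$$
c\,h_P(4u^2)\,e^{-2u^2}\le\mathbb P\big(\sqrt\kappa\,T>u\big)\le C\,h_P(4u^2)\,e^{-2u^2}.
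$$

Let $\mathbb G_P$ be the centered Gaussian process on halfspaces with covariance $P(H\cap H')-P(H)P(H')$, and write $\|\mathbb G_P\|=\sup_H|\mathbb G_P(H)|$. Halfspaces form a VC class, so for every $P$ the statistic $\sqrt\kappa\,T$ converges in law to $\|\mathbb G_P\|$ as $m,n\to\infty$ (Dudley, 2014; compare Theorem 5 of Paik et al.).

**Corollary 1.** *For every diffuse $P$ and $u\ge1$, we have $\mathbb P(\|\mathbb G_P\|>u)\asymp h_P(4u^2)e^{-2u^2}$.*

*Proof.* For the upper bound, apply the portmanteau theorem to $(u,\infty)$. For the lower bound, apply it to $[u',\infty)$ and let $u'\downarrow u$. This is legitimate because $h_P$ is within constant factors of a continuous function, by Lemma 1 in Appendix A. ∎

Two classical cases provide a check. On the line, the median is the only halving point, so $h_P=1$ and we recover the Kolmogorov tail. For the uniform distribution on a circle, $h_P(s)\asymp s$, and we recover the order $u^2e^{-2u^2}$ of Kuiper's statistic.

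## 3 Dependence on the distribution

### 3.1 The distribution-free tail is a $k$-set problem

The best possible inequality of Dvoretzky-Kiefer-Wolfowitz type for halfspaces is given by
$$
\Psi_d(u)=\sup_{P,m,n}\mathbb P\big(\sqrt\kappa\,T>u\big),
$$
where $P$ now ranges over all Borel probability measures. The next theorem is proved in Appendix D.

**Theorem 2.** *Let $d\ge2$ and $u\ge1$, and let $h_d^*(s)$ be the supremum of $h_P(s)$ over diffuse $P$.*

*(i) $\Psi_d(u)\asymp h_d^*(u^2)\,e^{-2u^2}$.*

*(ii) $c\,u^{d-1}h_d^{\max}(u)\le h_d^*(u^2)\le h_d^{\max}(u^2)$.*

*(iii) There is $\gamma_d>0$, with $\gamma_2=2/3$, such that $h_d^*(u^2)\le Cu^{2d-1-\gamma_d}$.*

Parts (i) and (ii) give the equivalence
$$
\Psi_d(u)=u^{2d-2+o(1)}e^{-2u^2}\quad\Longleftrightarrow\quad h_d^{\max}(s)=s^{d-1+o(1)}.
$$
For $d=2$, the conjecture of Erdős et al. is therefore a statement about the null tail of the RKS test. Unconditionally, Tóth's construction and part (iii) give
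$$
c\,u^2e^{c\sqrt{\log u}}\,e^{-2u^2}\le\Psi_2(u)\le C\,u^{7/3}e^{-2u^2}.
$$
Part (iii) also gives $h_P(s)=O(s^{7/6})$ in the plane. Leroux and Rademacher (2022) had reached this exponent conditionally on an open question about algebraic curves.

### 3.2 Log-concave distributions have the lightest tails

We turn to individual distributions. The proof of the following theorem is in Appendix E.

**Theorem 3.** *Let $R_P(u)=\mathbb P(\|\mathbb G_P\|>u)\big/\big(u^{2d-2}e^{-2u^2}\big)$ for $u\ge1$.*

*(i) Every diffuse $P$ has $R_P(u)\ge c$.*

*(ii) If $P$ has a log-concave density, then $R_P(u)\le C$. If $P$ has a bounded density with bounded support, then $\sup_uR_P(u)<\infty$.*

*(iii) For each $d\ge2$, some $P$ with a compactly supported density has $R_P(u)\ge e^{c\sqrt{\log u}}$ for all large $u$.*

To interpret this, suppose that the limiting critical value at a small level $\alpha$ is tabulated for Gaussian data and then used for data from $P$. For log-concave $P$, the asymptotic size is within a constant factor of $\alpha$. For the distribution in (iii), the ratio of size to level tends to infinity as $\alpha\to0$. In the plane, that ratio never exceeds $C\log^{1/6}(1/\alpha)$.

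## 4 Discussion

Up to constants depending on the dimension, the limiting null tail of the degree zero RKS statistic depends on $P$ only through $h_P$. We have not tracked these constants, so our results describe the size of small p-values without replacing permutation calibration. We also do not determine the growth of $h_d^*$. Theorem 2 shows that any progress on it, whether geometric or probabilistic, transfers to the other problem.

## Appendix A: Preliminaries

### A.1 Additional notation

Let $X_1,X_2,\ldots$ be the pooled sample. Put $a_i=\sqrt\kappa/m$ on the first sample and $a_i=-\sqrt\kappa/n$ on the second, which is absent if $n=\infty$. Then $\sum_ia_i^2=1$, $|a_i|\le\kappa^{-1/2}$, and
$$
S(A):=\sum_ia_i\big(1_A(X_i)-P(A)\big)=\sqrt\kappa\,\big(P_m(A)-Q_n(A)\big).
$$
Write $\hat x=(x,1)$, let $\Sigma$ be the unit $\ell_1$ sphere in $\mathbb R^{d+1}$, and set $H_z=\{x:z^{\mathsf T}\hat x\ge0\}$ for $z\in\Sigma$. These sets are the closed halfspaces together with $\emptyset$ and $\mathbb R^d$. Each $H_z^c$ is an increasing union of such sets, so
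$$
\sqrt\kappa\,T=\sup_{z\in\Sigma}S(H_z).
$$

In Appendices A–C, $P$ is diffuse. The functions
$$
\eta(z)=P(H_z)-\tfrac12,\qquad D(z,z')=P(H_z\triangle H_{z'})
$$
are then continuous, and $|\eta(z)-\eta(z')|\le D(z,z')$.

Given $d$ independent draws $x_1,\ldots,x_d$ from $P$, almost surely exactly two points of $\Sigma$ are orthogonal to all the $\hat x_i$. Choose one by a fair coin, and call its law $\nu$. Since $\hat x_i$ almost surely avoids any given proper subspace, $\nu$ vanishes on every linear hyperplane.

A *cell* is a closed $d$-dimensional simplex $\Delta$ contained in a facet of $\Sigma$. Define
$$
B_\Delta=\{x: z\mapsto z^{\mathsf T}\hat x\text{ takes both positive and negative values on }\Delta\},\qquad\beta_\Delta=P(B_\Delta).
$$
Then $D\le\beta_\Delta$ on $\Delta\times\Delta$. If $\hat x^\perp$ meets the relative interior of $\Delta$, then $x\in B_\Delta$. In particular, $\nu(\Delta)\le\beta_\Delta^d$.

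### A.2 An integral form of the halving count

**Lemma 1.** *Let $I(s)=I_P(s)=\int e^{-2s\eta^2}d\nu$. For $s\ge1$,*
$$
h_P(s)\asymp s^{d-1/2}I(s),\qquad h_P(s)\ge cs^{d-1},\qquad I(s)\ge cs^{-1/2}.
$$

*Proof.* We start with the second claim, which is clear for $d=1$. For $d\ge2$, fix $d-1$ of the $2j+d$ points and rotate an oriented hyperplane about them through a half-turn. The number of points on its positive side moves from some $l$ to $2j+1-l$ in unit steps. It therefore steps between $j$ and $j+1$, and at that moment the hyperplane is halving. Hence there are at least $\frac1d\binom{2j+d}{d-1}$ halving hyperplanes.

Next, conditioning on $d$ of the points gives the formula of Bárány and Steiger (1994):
$$
h_P(s)=\binom{2j+d}{d}\binom{2j}{j}4^{-j}\int(1-4\eta^2)^j\,d\nu\asymp s^{d-1/2}\int(1-4\eta^2)^j\,d\nu .
$$
The integrand is at most $e^{-2s\eta^2}$. When $|\eta|\le s^{-1/4}/4$, it is at least $e^{-2s\eta^2-1}$, since $\log(1-x)\ge-x-x^2$ on $[0,1/4]$. The remaining region contributes at most $e^{-\sqrt s/8}$ to $I(s)$, and $s^{d-1/2}e^{-\sqrt s/8}\le Ch_P(s)$ by the second claim. This proves the first claim, and the third follows. ∎

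### A.3 A weighted covering by cells

The next lemma is a weighted form of the exponential decay lemma of Chazelle and Friedman (1990).

**Lemma 2.** *For every $t\ge1$ and continuous $g:\Sigma\to[0,1]$, there is a finite family $\mathcal T$ of cells covering $\Sigma$ such that*
$$
\sum_{\Delta\in\mathcal T}e^{t\beta_\Delta}\inf_\Delta g\le C\Big(t^d\int g\,d\nu+t^{d-1}\Big).
$$

*Proof.* Let $R'$ and $R''$ be independent Poisson processes with intensity $tP$, and let $R=R'\cup R''$. The coordinate hyperplanes and the hyperplanes $\hat x^\perp$, $x\in R$, divide $\Sigma$ into convex polytopes. Almost surely any $d+1$ of their normals are linearly independent, so each vertex lies on exactly $d$ hyperplanes.

For a chain of faces $F_0\subset\cdots\subset F_d$ with $\dim F_i=i$, let $v_i$ be the lexicographically least point of $F_i$, which is a vertex. Let $\mathcal T(R)$ be the set of nondegenerate simplices $\operatorname{conv}(v_0,\ldots,v_d)$ obtained in this way. A polytope is the union of the pyramids from its least vertex over the facets not containing that vertex. By induction on dimension, $\mathcal T(R)$ therefore covers $\Sigma$. Also, $R\cap B_\Delta=\emptyset$ for every $\Delta\in\mathcal T(R)$.

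Fix $\Delta\in\mathcal T(R)$. At most $d(d+1)$ points of $R$ have hyperplanes through a vertex of $\Delta$. We claim that if all of them lie in $R'$, then $\Delta\in\mathcal T(R')$. Indeed, the hyperplanes containing $F_i$ pass through $v_0$ and so are retained. Thus the $F_i$ extend to a chain of faces $F_i'$ of the same dimensions for $R'$. No deleted hyperplane passes through $v_i$, so $F_i'$ agrees with $F_i$ near $v_i$. A local lexicographic minimum on a convex set is global, which proves the claim.

Given $R$, the hypothesis of the claim holds with probability at least $2^{-d(d+1)}$. Given $R'$, the event $R''\cap B_\Delta=\emptyset$ has probability $e^{-t\beta_\Delta}$. Hence
$$
\begin{aligned}
\mathbb E\sum_{\Delta\in\mathcal T(R)}e^{t\beta_\Delta}\inf_\Delta g
&\le C\,\mathbb E\sum_{\Delta\in\mathcal T(R')}1\{R''\cap B_\Delta=\emptyset\}\,e^{t\beta_\Delta}\inf_\Delta g\\
&=C\,\mathbb E\sum_{\Delta\in\mathcal T(R')}\inf_\Delta g .
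\end{aligned}
$$
Each vertex begins at most $2^dd!$ chains, so the last sum is at most $C\sum_vg(v)$, taken over the vertices for $R'$. Vertices determined by $d$ points of $R'$ contribute $2(t^d/d!)\int g\,d\nu$ in expectation. Those on a coordinate hyperplane contribute at most $Ct^{d-1}$. Some realization of $\mathcal T(R)$ therefore satisfies the stated bound. ∎

### A.3 Exponential tilting

**Lemma 3.** *Let $\xi_i$ be i.i.d. in $[0,1]$ with variance $v$. Let $u\ge1$, and let finitely many reals $b_i$ satisfy $\sigma^2=\sum b_i^2\le1$ and $|b_i|\le\epsilon\le1/u$. Put $V=\sum b_i(\xi_i-\mathbb E\xi_i)$ and $\Lambda=\mathbb Ee^{4uV}$.*

*(a) $|\log\Lambda-8u^2v\sigma^2|\le11u^3\epsilon$.*

*(b) If $v\ge1/16$ and $\sigma^2\ge1/2$, then $\mathbb P(V>x)\le Cu^{-1}e^{-4ux}\Lambda$ for all real $x$.*

*(c) If $v\ge1/4-1/u$, $\sigma=1$, $\epsilon\le u^{-3}$, and $u$ exceeds an absolute constant, then $\mathbb P(V>u)\ge cu^{-1}e^{-4u^2}\Lambda$.*

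*Proof.* The cumulant generating function of $\xi_i$ has third derivative bounded by 1 in absolute value. Taylor's theorem gives (a).

Let $\tilde{\mathbb P}$ have density $e^{4uV}/\Lambda$. Then
$$
\mathbb P(V>x)=e^{-4ux}\Lambda\;\tilde{\mathbb E}\big[e^{-4u(V-x)}1\{V>x\}\big].
$$
Under $\tilde{\mathbb P}$ the $\xi_i$ remain independent. Each has density at least $e^{-4}$ with respect to its original law, and hence variance at least $e^{-4}v$. In (b) and (c), the Berry-Esseen theorem thus puts the tilted law of $V$ within Kolmogorov distance $C\epsilon$ of a normal law with the same mean and with variance in $[c,1]$.

Every interval of length $1/u$ then has tilted probability at most $C/u$. Summing over consecutive intervals gives (b). In (c), the tilted mean is $4uv+O(u^2\epsilon)=u+O(1)$. So $(u,u+1/u]$ has tilted probability at least $c/u-Cu^{-3}$, which suffices. ∎

## Appendix B: Proof of the upper bounds in Theorem 1

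Since $T\le1$, we may assume $u\le\sqrt\kappa$, so that $|a_i|\le1/u$. Set $\tau=2$ for part (i). For part (ii), set $\tau=8$ and assume $\kappa\ge u^6$. Define
$$
\phi(y)=\exp\big(-\tau u^2\min\{y^2,1/32\}\big),\qquad g=\phi\circ\eta .
$$

**Lemma 4.** *There is $C_1\ge1$, depending only on $d$, such that every cell satisfies*
$$
\mathbb P\Big(\sup_{z\in\Delta}S(H_z)>u\Big)\le Cu^{-1}e^{-2u^2}\,e^{C_1u^2\beta_\Delta}\inf_\Delta g .
$$

*Proof.* Write $B=B_\Delta$ and $\beta=\beta_\Delta$. If $\beta>1/2$, the right side exceeds 1 for $C_1\ge8$ and $C\ge1$. So assume $\beta\le1/2$.

Let $L=\{x:z^{\mathsf T}\hat x>0\text{ for all }z\in\Delta\}$. Outside a single $P$-null set, $H_z$ is the disjoint union of $L$ and $H_z\cap B$ for all $z\in\Delta$. Put $p=P(L)/(1-\beta)$ and $y=p-1/2$. Both $p$ and $P(H_z)$ lie in $[P(L),P(L)+\beta]$, so
$$
\phi(y)\le e^{8u^2\beta}\inf_\Delta g.\tag{2}
$$
Define
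$$
V=\sum_{i:X_i\notin B}a_i\big(1_L(X_i)-p\big),\qquad Z=\sup_{z\in\Sigma}|S(H_z\cap B)|,\qquad M=\sum_{i:X_i\in B}a_i^2 .
$$
Almost surely, for all $z\in\Delta$,
$$
S(H_z)=V+S(H_z\cap B)-pS(B)\le V+2Z .
$$

Let $\mathcal F$ record which observations fall in $B$, and their positions. Then $Z$ and $M$ are $\mathcal F$-measurable. Given $\mathcal F$, $V$ is a weighted sum of independent centered Bernoulli($p$) variables, with squared weights summing to $1-M$. We claim that
$$
\mathbb E[e^{4uV}\mid\mathcal F]\le C\exp(2u^2-\tau u^2y^2).\tag{3}
$$
For $\tau=8$, this is Lemma 3(a). For $\tau=2$, we use the inequality of Kearns and Saul (1998): if $\xi$ is Bernoulli($p$), then for all real $\theta$,
$$
\log\mathbb Ee^{\theta(\xi-p)}\le\frac{(1-2p)\,\theta^2}{4\log((1-p)/p)},
$$
with the coefficient extended by continuity at $p=0,\frac12,1$. That coefficient equals $y/(4\operatorname{artanh}2y)$, which is at most $\frac18(1+4y^2/3)^{-1}\le\frac18(1-y^2)$. Summing over $\theta=4ua_i$ gives (3).

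It follows that
$$
\mathbb P(V>u-2Z\mid\mathcal F)\le Cu^{-1}e^{-2u^2}\phi(y)\,e^{8uZ+u^2M}.\tag{4}
$$
When $|y|\le1/4$ and $M\le1/2$, this comes from (3) and Lemma 3(b). Otherwise use (3) and Markov's inequality. The missing factor is supplied by $e^{-\tau u^2y^2}\le Cu^{-1}\phi(y)$ if $|y|>1/4$, and by $1\le Cu^{-1}e^{u^2M}$ if $M>1/2$.

It remains to average (4). Let $Z^\circ=\sup_z|\sum_i\varepsilon_ia_i1_{H_z\cap B}(X_i)|$, with independent random signs $\varepsilon_i$. Given the sample, Dudley's entropy bound for VC classes gives $\mathbb E_\varepsilon Z^\circ\le C\sqrt M$. The bounded differences inequality then gives
$$
\mathbb E_\varepsilon e^{\theta Z^\circ}\le\exp\big(C\theta\sqrt M+\theta^2M/2\big),\qquad\theta\ge0 .
$$
By symmetrization, $\mathbb Ee^{16uZ}\le\mathbb Ee^{32uZ^\circ}\le C\,\mathbb Ee^{Cu^2M}$. Since $u^2a_i^2\le1$,
$$
\mathbb Ee^{Cu^2M}=\prod_i\big(1+\beta(e^{Cu^2a_i^2}-1)\big)\le e^{C'u^2\beta}.
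$$
Cauchy-Schwarz now yields $\mathbb Ee^{8uZ+u^2M}\le Ce^{Cu^2\beta}$. Together with (2) and (4), this proves the lemma. ∎

Apply Lemma 2 with $t=C_1u^2$, and sum Lemma 4 over the resulting cover:
$$
\mathbb P\big(\sqrt\kappa\,T>u\big)\le Cu^{2d-1}e^{-2u^2}\Big(I(\tau u^2/2)+e^{-u^2/16}+u^{-2}\Big).
$$
By Lemma 1, the first term in parentheses is at least $c/u$, so it absorbs the other two. The same lemma turns the bound into $Ch_P(\tau u^2/2)e^{-2u^2}$. ∎

## Appendix C: Proof of the lower bound in Theorem 1

We apply the second moment method to the $\nu$-measure of the excursion set. The difficulty is that a $D$-ball of radius $r$ can have $\nu$-measure far larger than $r^d$. We show that the centers of such balls can be discarded at the cost of a constant factor, even among nearly halving hyperplanes.

### C.1 A continuous zone bound

The *zone theorem* (Edelsbrunner et al., 1993) states that, in an arrangement of $N$ hyperplanes in $\mathbb R^d$, the open regions met by a further hyperplane have at most $CN^{d-1}$ vertices in total. We transfer it to $\nu$ by the sampling argument of Clarkson and Shor (1989). Distances to the empty set are taken to be infinite.

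**Lemma 5.** *For every cell $\Delta$, linear hyperplane $E\subset\mathbb R^{d+1}$, and $r>0$,*
$$
\nu\{z\in\Delta:D(z,E\cap\Delta)<r\}\le Cr\beta_\Delta^{d-1}.
$$

*Proof.* Call the set $W$, and write $\beta=\beta_\Delta$. Since $\nu(\Delta)\le\beta^d$, we may assume $r<\beta/2$. Put $l=\lceil\beta/r\rceil$ and draw $l+d$ points from $P(\cdot\mid B_\Delta)$. Their hyperplanes $\hat x^\perp$ form an arrangement in the affine hull of $\Delta$.

Any given $d$ of these hyperplanes meet at a point $z\in W$ with probability at least $\nu(W)/\beta^d$. On this event, choose $z'$ with $D(z,z')<r$ from a fixed countable dense subset of $E\cap\Delta$. With conditional probability at least $(1-r/\beta)^l\ge1/8$, none of the other $l$ hyperplanes meets the segment $[z,z']$. Almost surely $z'$ lies on none of the $l+d$ hyperplanes. In that case $z$ is a vertex of the open region containing $z'$, and this region meets $E$. The zone theorem gives
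$$
\binom{l+d}{d}\frac{\nu(W)}{8\beta^d}\le C(l+d)^{d-1},
$$
so $\nu(W)\le C\beta^d/l\le Cr\beta^{d-1}$. ∎

### C.2 Discarding the crowded halfspaces

The next proof averages the zone bound over hyperplanes, a device used for sums of squares of cell complexities by Aronov et al. (1994). We apply it inside each cell of a weighted cover, which localizes it to nearly halving hyperplanes.

**Lemma 6.** *There is $u_0=u_0(d)$ such that for $u\ge u_0$, some measurable $A\subset\{|\eta|\le u^{-3/4}\}$ satisfies*
$$
\int_Ae^{-8u^2\eta^2}d\nu\ge\tfrac12I(4u^2),\qquad\sup_{z\in A}\int e^{-u^2D(z,z')}\,d\nu(z')\le Cu^{-2d}.
$$

*Proof.* Write $I=I(4u^2)$, so that $I\ge c/u$. Apply Lemma 2 with
$$
t=u^{3/2},\qquad g=\exp\big(-8u^2\min\{\eta^2,u^{-3/2}\}\big).
$$
We have $\int g\,d\nu+1/t\le CI$. On a cell, $\log g$ oscillates by at most $16u^{5/4}\beta_\Delta$, which is at most $t\beta_\Delta/2$ for large $u$. Hence $\sum_{\Delta\in\mathcal T}e^{t\beta_\Delta/2}\sup_\Delta g\le Ct^dI$, and therefore
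$$
\sum_{\Delta\in\mathcal T}\beta_\Delta^d\sup_\Delta g\le CI,\qquad\sum_{\Delta\in\mathcal T}\beta_\Delta^{d-1}\sup_\Delta g\le CtI.\tag{5}
$$

For $z\in\Delta$, define
$$
q_\Delta(z,r)=P\{x\in B_\Delta:D(z,\hat x^\perp\cap\Delta)<r\}.
$$
Fubini's theorem and Lemma 5 give $\int_\Delta q_\Delta(z,r)\,d\nu(z)\le Cr\beta_\Delta^d$.

Let $r_i=2^iu^{-2}$ for $0\le i\le J=\lceil\frac14\log_2u\rceil$. For a constant $K$ to be chosen, call $z\in\Delta$ *bad for $\Delta$* if
$$
D(z,\partial\Delta)<r_J,\qquad\text{or}\qquad q_\Delta(z,r_i)>K2^ir_i\ \text{ for some }i\le J .
$$
Apply Lemma 5 to the $d+1$ facets of $\Delta$, and Markov's inequality to each $q_\Delta(\cdot,r_i)$. The points bad for $\Delta$ have $\nu$-measure at most $Cr_J\beta_\Delta^{d-1}+C\beta_\Delta^d/K$. By (5), the integral of $g$ over all bad points is at most $C(r_Jt+1/K)I$. Since $r_Jt\le2u^{-1/4}$, we can choose $K$ and $u_0$, depending only on $d$, to make this at most $I/4$.

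Let $A$ consist of the points with $|\eta|\le u^{-3/4}$ that are bad for no cell of $\mathcal T$. For large $u$,
$$
\int_Ae^{-8u^2\eta^2}d\nu\ge I-I/4-e^{-8\sqrt u}\ge I/2 .
$$

Now fix $z\in A$ and a cell $\Delta\in\mathcal T$ containing it. Suppose $D(z,z')<r_i$ with $i\le J$. Then $z'\ne-z$, because $D(z,-z)=1$. Every point $z''$ on the radial projection of $[z,z']$ to $\Sigma$ satisfies $H_z\triangle H_{z''}\subset H_z\triangle H_{z'}$. This path therefore avoids $\partial\Delta$, and $z'$ is interior to $\Delta$.

If such a $z'$ is orthogonal to $\hat x_1,\ldots,\hat x_d$, then each of $x_1,\ldots,x_d$ lies in the set defining $q_\Delta(z,r_i)$. Consequently
$$
\nu\{z':D(z,z')<r_i\}\le(K4^iu^{-2})^d .
$$
Summing over dyadic shells gives
$$
\int e^{-u^2D(z,z')}d\nu(z')\le K^du^{-2d}\Big(1+\sum_{i\ge1}4^{id}e^{-2^{i-1}}\Big)+e^{-u^{1/4}}\le Cu^{-2d}.\qquad∎
$$

### C.3 The second moment

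Enlarge $u_0$ so that Lemma 3(c) applies and $u_0^{-3/4}\le1/16$.

**Case $u\le u_0$.** Take a halfspace $H$ of mass $1/2$. By the Berry-Esseen theorem, $\mathbb P(S(H)>u_0)\ge c$ once $\kappa\ge C$. Since $h_P(4u^2)\le C$ in this range, the lower bound follows.

**Case $u>u_0$.** Assume $\kappa\ge u^6$, and take $A$ from Lemma 6. For $z\in A$, parts (a) and (c) of Lemma 3 give
$$
\pi(z):=\mathbb P\big(S(H_z)>u\big)\ge cu^{-1}e^{-2u^2-8u^2\eta(z)^2}.
$$

Take $z,z'\in A$, and abbreviate $\eta=\eta(z)$, $\eta'=\eta(z')$ and $D=D(z,z')$. The function $\xi=(1_{H_z}+1_{H_{z'}})/2$ has variance
$$
v=\tfrac14\big(1-D-(\eta+\eta')^2\big).
$$
Since $|\eta-\eta'|\le D$ and $|\eta|\le1/16$, we have $(\eta+\eta')^2\ge4\eta^2-D/4$. Lemma 3(a), applied to $V=(S(H_z)+S(H_{z'}))/2$, yields
$$
e^{-4u^2}\Lambda\le C\exp\big(-2u^2-8u^2\eta^2-\tfrac32u^2D\big).
$$
If $D\le1/2$, then $v\ge1/16$ and Lemma 3(b) applies. If $D>1/2$, use Markov's inequality and $e^{-u^2D/2}\le C/u$. In both cases,
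$$
\mathbb P\big(S(H_z)>u,\ S(H_{z'})>u\big)\le\mathbb P(V>u)\le C\pi(z)e^{-u^2D}.
$$

Let $Y=\nu\{z\in A:S(H_z)>u\}$. Integrating the last bound and using Lemma 6 gives $\mathbb EY^2\le Cu^{-2d}\,\mathbb EY$. Thus
$$
\mathbb P\big(\sqrt\kappa\,T>u\big)\ge\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge cu^{2d}\,\mathbb EY\ge cu^{2d-1}I(4u^2)\,e^{-2u^2}.
$$
Lemma 1 completes the proof of Theorem 1. ∎

## Appendix D: Proof of Theorem 2

**Part (i).** First, it suffices to consider diffuse $P$ in the definition of $\Psi_d$. To see this, add independent $\mathcal N(0,\epsilon^2I_d)$ noise to the observations, and let $S^\epsilon,T^\epsilon$ be the resulting process and statistic. By lowering offsets slightly, $\sup_HS(H)$ can be restricted to halfspaces whose boundaries have $P$-measure zero and contain no observation. For these, $S^\epsilon(H)\to S(H)$ as $\epsilon\to0$. So $T\le\liminf T^\epsilon$, and Fatou's lemma gives the reduction.

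Theorem 1 now gives
$$
c\,h_d^*(4u^2)\le e^{2u^2}\Psi_d(u)\le C\,h_d^*(u^2).
$$
It remains to show $h_d^*(s)\le Ch_d^*(4s)$. Given a diffuse $P$, let $P_\epsilon$ be its image under the map that multiplies the last coordinate by $\epsilon$. Let $U_\pm$ be uniform on the unit balls centered at $\pm2e_d$, and set
$$
P'_\epsilon=\tfrac12P_\epsilon+\tfrac14U_++\tfrac14U_- .
$$
For $\nu$-almost every $z$, the boundary of $H_z$ is not parallel to $e_d$, so its image separates the two balls for small $\epsilon$. The image of $H_z$ then has $P'_\epsilon$-measure $\frac12+\frac12\eta(z)$. With probability $2^{-d}$, all of $d$ draws from $P'_\epsilon$ come from $P_\epsilon$. Fatou's lemma gives
$$
\liminf_{\epsilon\to0}I_{P'_\epsilon}(4s)\ge2^{-d}I_P(s),
$$
and Lemma 1 finishes the argument.

**Part (ii).** The upper bound is immediate. For the lower bound, take $N=2\lceil u/2\rceil+d$ points with $h_d^{\max}(u)$ halving hyperplanes. Let $P$ spread mass $1/N$ uniformly on a small ball around each point.

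If the balls are small enough, a hyperplane through points of the $d$ balls of a halving tuple leaves $(N-d)/2$ of the other balls on each side. It therefore has $|\eta|\le d/(2N)$. Hence
$$
I(u^2)\ge d!\,h_d^{\max}(u)\,N^{-d}e^{-d^2/2},
$$
and Lemma 1 gives $h_P(u^2)\ge cu^{d-1}h_d^{\max}(u)$.

**Part (iii).** Given $N$ points in general position, a *$j$-facet* is a simplex on $d$ of them with exactly $j$ points on one side of its hyperplane. We use the following estimate: for any nonempty set $\mathcal J$ of integers,
$$
\#\{j\text{-facets with }j\in\mathcal J\}\le CN^d(|\mathcal J|/N)^{\gamma_d}.\tag{6}
$$
It comes from known arguments, which we recall.

*Case $d=2$* (Dey, 1998). Choose coordinates so that no edge is vertical. The edges with exactly $j$ points below their line can be decomposed into at most $N$ convex chains, and also into at most $N$ concave chains (see Leroux and Rademacher, 2022, Lemma 2.2). A convex chain crosses a concave chain at most twice. So the $e$ edges counted in (6) have at most $C|\mathcal J|^2N^2$ crossings. The crossing lemma says that they have at least $e^3/(64N^2)$ crossings if $e\ge4N$. This proves (6) with $\gamma_2=2/3$.

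*Case $d\ge3$* (following Alon et al., 1992). Suppose the count in (6) is $\lambda\binom Nd$, and project generically to $\mathbb R^{d-1}$. The second selection lemma states that some point lies in at least $c\lambda^{\omega}\binom Nd$ of the projected simplices, where $\omega<\infty$ depends only on $d$. At most $CN^{d-1}$ of them have that point on their boundary (Matoušek, 2002, Theorem 9.2.1 and Lemma 9.1.2). By the Lovász lemma, a generic line meets at most $CN^{d-1}$ $j$-facets for each $j$ (Agarwal et al., 1998). Applying this to a generic line near the fiber over the point gives $\lambda^\omega\le C|\mathcal J|/N$. This is (6) with $\gamma_d=1/\omega$.

Now fix $\delta>0$. Apply (6) to $N$ draws from a diffuse $P$, with $\mathcal J=\{j:|j-N/2|\le2\delta N\}$. Take expectations, divide by $\binom Nd$, and let $N\to\infty$. The law of large numbers gives $\nu\{|\eta|\le\delta\}\le C\delta^{\gamma_d}$. Since
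$$
I(s)=\int_0^\infty4s\delta\,e^{-2s\delta^2}\,\nu\{|\eta|\le\delta\}\,d\delta,\tag{7}
$$
we obtain $I(s)\le Cs^{-\gamma_d/2}$. Lemma 1 gives $h_P(u^2)\le Cu^{2d-1-\gamma_d}$. ∎

## Appendix E: Proof of Theorem 3

By Corollary 1 and Lemma 1, $R_P(u)\asymp u\,I(4u^2)$. Part (i) follows from $I(s)\ge cs^{-1/2}$.

**Part (ii).** Let $f$ be the density of $P$, and let $f_w$ be the density of $w^{\mathsf T}X$ for a unit vector $w$. Parametrize halfspaces as $\{w^{\mathsf T}x\ge b\}$. By the Blaschke-Petkantschin formula, the density of $(w,b)$ under $\nu$ is a constant multiple of
$$
\int_{\{w^{\mathsf T}x=b\}^d}\operatorname{vol}_{d-1}\big(\operatorname{conv}(x_1,\ldots,x_d)\big)\prod_{i=1}^df(x_i)\,dx_i
\le\Big(\int_{w^{\mathsf T}x=b}(1+\|x\|_2)f(x)\,dx\Big)^d .
$$
If $f$ is bounded with bounded support, the right side is at most $C_Pf_w(b)$, where $C_P$ depends on $P$.

If $f$ is log-concave, affine invariance lets us assume that it has mean zero and identity covariance. Two standard properties of such densities are that $f(x)\le Ce^{-c\|x\|_2}$, and that $f_w(b)\ge c$ between the quartiles of $w^{\mathsf T}X$. So the right side is at most $Cf_w(b)$ whenever $|\eta|\le1/4$.

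For fixed $w$ we have $|d\eta|=f_w(b)\,db$. Thus $\nu\{|\eta|\le\delta\}$ is at most $C_P\delta$ in the first case and $C\delta$ in the second. By (7), $I(s)$ is at most $C_Ps^{-1/2}$ or $Cs^{-1/2}$, respectively.

**Part (iii).** We combine Tóth's configurations of all scales. Planar distributions of this kind appear in Bárány and Steiger (1994) and Wagner (2008, Section 4.2). The construction below works in every dimension $d\ge2$.

For $i\ge1$, put $\theta_i=2^{-i}$. Let $U_i$ be the open ball of radius $\theta_i/10$ centered at $(\cos\theta_i,\sin\theta_i,0,\ldots,0)$. Let $E_i$ be the hyperplane through the origin with normal $(-\sin\theta_i,\cos\theta_i,0,\ldots,0)$. For $l\ne i$, we have $\sin|\theta_i-\theta_l|\ge\max(\theta_i,\theta_l)/4$. So $U_l$ and $-U_l$ lie on opposite sides of $E_i$, at distance at least $\theta_i/10$ from it.

Let $P_i'$ be uniform on two congruent closed balls inside $-U_i$ that lie strictly on opposite sides of $E_i$. Take a configuration attaining $h_d^{\max}(2^i)$. Rotate it generically, shrink it into $U_i$, and compress it toward $E_i$. Under sufficient compression, each of its halving hyperplanes separates the two balls of $P_i'$, and separates $U_l$ from $-U_l$ for all $l\ne i$, with a positive margin.

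Replace the points of this configuration by small balls as in Appendix D, small enough to preserve these separations. Call the resulting distribution $P_i$, and set
$$
P=\sum_{i\ge1}\frac{P_i+P_i'}{2i(i+1)} .
$$
This distribution has a compactly supported density.

A hyperplane through the balls of a halving tuple of $P_i$ bisects $P_i'$, and also bisects $P_l+P_l'$ for every $l\ne i$. It therefore has $|\eta|\le d\,2^{-i}$. For large $u$, choose $i=\lceil\log_2u\rceil$. Tóth's bound $h_d^{\max}(s)\ge cs^{d-1}e^{c\sqrt{\log s}}$ then gives
$$
u\,I(4u^2)\ge c\,u\,i^{-2d}\,2^{-id}\,h_d^{\max}(2^i)\ge c\,(\log u)^{-2d}e^{c\sqrt{\log u}} .
$$
Decreasing $c$ in the exponent absorbs the other factors for large $u$. ∎
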